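# Hiding in Its Own Shadow: Tight Bounds on the Exposure of a Swarm in the Contamination Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contamination game a robot changes sides when most of the robots it observes are opponents. Robots are disks that conceal one another's centers, and they sense nothing within a distance $S_{min}$. Moshe and Agmon proposed defending a swarm by arranging it in a dense circle. Every member of that circle is *exposed*, meaning that it observes some position where an opponent could stand. We determine, up to absolute constants, how few members need to be exposed. Consider $n$ robots of unit radius in the plane that are allowed to touch, with sensing range greater than $L=\max\{S_{min},2\}$. The minimum number of exposed robots is $\Theta\big((\sqrt n/\ell)\log^2\ell\big)$, where $\ell=\min\{\sqrt n,L\}$. In particular, it is $\Theta(\log^2 n)$ when $S_{min}\ge\sqrt n$. In that range, a swarm that starts in our formation and stands still loses only $O(T^2\log^2 n)$ members in $T$ synchronous steps, against any number of opponents moving at any speed.

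## 1 Introduction

The contamination problem (Avrahami and Agmon (2019)) is a consensus problem in which part of a swarm works against the rest. Every robot is healthy or contaminated, and repeatedly adopts the majority state among the robots it observes. Since observation depends on distance and concealment, a group can defend itself through its choice of formation.

Moshe and Agmon (2022) cast the problem as a two-player game. They measure a formation by its Weak Point Conquer (WPC) value, an estimate of the number of opponents needed to conquer it, and propose the *optimal dense circle* (ODC) as the best formation. A defense of this kind has a threshold. We show that an opposing force about as large as the circle can convert a constant fraction of it in one step.

The same model allows a defense with no threshold: a robot that cannot observe any opponent cannot be converted. This raises the question of how many members of a swarm can be hidden in this way. The dense circle hides none. A round piece of the densest disk packing hides all but $O(\sqrt n)$ of its $n$ members, and the isoperimetric inequality suggests that nothing does better.

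In this paper we show that almost the whole boundary can be hidden too, provided that the minimal observation radius is large. A robot in a row of touching robots cannot see in any direction within $30^\circ$ of the row. Covering a boundary with thin teeth roughly halves the range of directions from which each piece of it is visible. A first coat of teeth leaves about $90^\circ$, a second about $45^\circ$, and a third less than $30^\circ$. The second and third coats each multiply the number of corners by a logarithm, and only robots near corners stay exposed. We also prove that no formation avoids either logarithm.

## 2 Contributions

Robots have radius $1$ and may touch. Let $n\ge4$, put
$$L=\max\{S_{min},2\},\qquad \ell=\min\{\sqrt n,L\},\qquad \Phi=\frac{\sqrt n}{\ell}\log^2\ell,$$
and assume that the maximal observation radius $S_{max}$ exceeds $L$. All implied constants in this paper are absolute.

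- **A lower bound.** Every formation of $n$ agents has $\Omega(\Phi)$ exposed agents (Theorem 5). No connectivity, symmetry or density is assumed.
- **A matching construction.** Some formation of $n$ agents has $O(\Phi)$ exposed agents. If the healthy agents start in it and stand still, at most $O(T^2\Phi)$ of them are converted in $T$ steps. This holds even though the opponent may move converted agents away (Theorem 9).

For comparison, take $S_{min}=S_{max}/3$, the ratio in the simulations of Moshe and Agmon, and let $S_{max}$ grow. The $n$ agents of an ODC can lose $\Omega(n)$ members in one step to at most $1.1n$ opponents (Lemma 1). Rearranged, the same agents lose $O(\log^2n)$ members in one step to any number of opponents.

The results are asymptotic and their constants are large. They concern exposure rather than the WPC value, and against a small opposing force the dense circle may do better. The formation is placed by a central player, as in the two-player game. We give no distributed algorithm that builds it.

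## 3 Related Work

Avrahami and Agmon (2019) introduced the contamination problem and used cliques as defensive formations. The closest work to ours is Moshe and Agmon (2022), whose model we adopt. Both works protect an agent by letting it observe many friends, as do the connectivity conditions of resilient consensus (LeBlanc et al. (2013)). We protect an agent by blocking its view. Our proofs use none of the theorems of these works.

Concealment by disks has also been studied in discrete geometry. Jovanović et al. (2009) bounded the number of well-separated unit disks needed to block all rays from one point. Dumitrescu and Jiang (2011) showed that a large dense forest of unit disks contains points that cannot be seen from outside. Boshernitzan and Solomon (2018) extended this to relatively dense sets of obstacles. These results concern the existence of hidden points, whereas we choose the packing so as to hide nearly all of its own centers. We know of no earlier bound for this problem beyond the elementary ones given by a round packing and by isoperimetry (Lemma 2).

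Replacing a segment by many tilted ones in order to control its shadows is the idea behind the Venetian blind construction (Falconer (1986); see also Burdzy and Kulczycki (2012)). That construction controls the measure of projections, while we must block every ray and keep the number of pieces small. For this purpose our teeth are graded in size as in the decomposition of Whitney (1934). The lower bound probes a formation with an empty disk, as in the $\alpha$-hulls of Edelsbrunner et al. (1983), and ends with a standard disk-merging argument.

## 4 Exposure in the Contamination Game

In this section we recall the game, define exposure, and evaluate the dense circle.

### 4.1 Preliminaries

We identify an agent with its center. Its *body* is the closed unit disk around the center. A *formation* is a finite set of agents at pairwise distances at least $2$. Comparing areas shows that a disk of radius $r$ contains at most $(r+1)^2$ agents.

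**Definition 1.** An agent $a$ *observes* a point $x$ if $S_{min}<|a-x|<S_{max}$ and the segment $[a,x]$ meets no body, apart from those centered at $a$ or $x$.

In each time-step both players move their agents without overlap, and then all states are updated simultaneously. An agent becomes or remains contaminated exactly when the contaminated agents form a strict majority among itself and the agents it observes.

**Definition 2.** A point is *vacant* in a formation $C$ if its distance from $C$ is at least $2$. An agent of $C$ is *exposed* if it observes a vacant point. We write $E(C)$ for the set of exposed agents.

Opponents stand at vacant points, and their bodies can only remove lines of sight. Hence, if all of $C$ is healthy, only agents of $E(C)$ can be converted in the next update.

Moshe and Agmon describe a *bare* agent as one whose observation area an outsider can enter, and Definition 2 formalizes this description. Their formula for bareness asks for something different, namely a part of the area that no other member observes. We use a separate term to keep the two notions apart.

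> **Minimum Exposure Problem.**
> *Instance:* A number of agents $n$ and radii $S_{min}$, $S_{max}$.
> *Objective:* Find a formation $C$ of $n$ agents that minimizes $|E(C)|$.

We repeatedly use the *$30^\circ$ rule*, which follows from $2\sin30^\circ=1$. Let $a,z$ be distinct agents. A ray from $a$ at an angle greater than $30^\circ$ from $z-a$ misses the body of $z$. If $|z-a|=2$ and the angle is at most $30^\circ$, the ray meets that body within distance $2$.

### 4.2 The Dense Circle

The ODC consists of as many equally spaced agents as fit on a circle of diameter $R=S_{max}$. Its size is $n=\lfloor\pi/\arcsin(2/R)\rfloor$, so $n\le\pi R/2$ and $n/R\to\pi/2$. Each member observes vacant points along its outward normal, so all are exposed. This exposure leads to actual losses.

**Lemma 1.** *If $R$ is sufficiently large and $S_{min}\le0.9R$, then at most $1.1n$ contaminated agents can be placed so that at least $n/400$ agents of a healthy ODC are converted in one update.*

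*Proof.* Put an agent $a$ of the circle at the origin, with its outward normal in direction $0$. For each integer $j$ with $|j|\le0.8R$, place an opponent $x_j$ at polar angle $1.2j/R$ radians. Its distance from $a$ is $0.99R$ for even $j$ and $0.99R-2$ for odd $j$. For large $R$ the bodies do not overlap, and the number of opponents is greater than $n$ and at most $1.1n$.

At least $n/400$ agents of the circle lie within $R/200$ of $a$. We show that each such agent $p$ observes every $x_j$, and is therefore converted. The distance $|x_j-p|$ is in the sensing range, and the directions of $x_j-p$ and $x_j$ differ by at most $0.006$ radians. Consequently $x_j-p$ is within $57^\circ$ of the outward normal at $p$. By the $30^\circ$ rule, no healthy agent conceals $x_j$.

For $i\ne j$, let $\varphi\in[1.2/R,1.92]$ be the angle between $x_i$ and $x_j$. The component of $x_i-x_j$ perpendicular to $x_j$ has length $P=|x_i|\sin\varphi\ge1.18$. The parallel component has length at most $2+P\tan(\varphi/2)\le2+1.5P$. So the distance from $x_i$ to the line through $p$ and $x_j$ is at least $P\cos0.006-0.006(2+1.5P)>1$. ∎

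## 5 Bounding the Exposure

We have seen that the dense circle exposes all of its members. In this section we bound from below the exposure of an arbitrary formation $C$ of $n$ agents. Fix $s$ with $L<s<\min\{S_{max},2L\}$. We begin with the bound given by isoperimetry.

**Lemma 2.** $|E(C)|\ge\sqrt n/(2\ell)$.

*Proof.* The union of the disks of radius $s$ around the agents has area at least $\pi n$, so its boundary has length at least $2\pi\sqrt n$. Each circle contributes at most $2\pi s$. Hence at least $\max\{1,\sqrt n/s\}\ge\sqrt n/(2\ell)$ circles contribute.

Let $x$ be a boundary point on the circle around $a$. Its distance from $C$ is $s$, so it is vacant. Suppose that another agent $z$ is within distance $1$ of a point $y\in[a,x]$. Then $s\le|z-x|\le1+s-|y-a|$, so $|y-a|\le1$. Since $|z-a|\ge2$, the point $y$ must be the midpoint of $[a,z]$ and $|z-a|=2$. This gives $|z-x|=s-2$, a contradiction. Thus $a$ observes $x$. ∎

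To gain the two logarithms, we show that an agent with a wide view forces agents with about half that view, at every distance scale that the formation occupies. The views will have angles $170^\circ$, $80^\circ$ and $35^\circ$.

**Definition 3.** Let $v\in Q\subseteq C$.

- The agent $v$ is *$(\alpha,r)$-open in $Q$* if some open circular sector with apex $v$, angle $\alpha$ and radius $r$ contains no agent of $Q$.
- It is *clear in $Q$* if there is an arc of unit vectors $u$, of length $1^\circ$, for which $v+su$ is vacant and observed by $v$ in the formation $Q$.

For $s\ge4$, an $(80^\circ,4s)$-open agent is clear. This follows from the $30^\circ$ rule, applied to the directions within $0.5^\circ$ of the bisector of the sector.

**Lemma 3.** *Let $(\alpha,r)$ be $(170^\circ,8s)$ or $(80^\circ,4s)$, and let $v$ be $(\alpha,r)$-open in $Q$. Suppose that $q\in Q$ and that $d=|q-v|$ satisfies $2000\le d\le s/100$. Then some $w\in Q$ with $d/50\le|w-v|\le25d$ is both $(\alpha/2-5^\circ,r/2)$-open and clear in $Q$.*

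*Proof.* Take $v=0$ and let the empty sector have directions $(-\alpha/2,\alpha/2)$. After a reflection, $q$ has direction in $[0^\circ,180^\circ]$. Let $K$ be the closed cone with directions $J=[2^\circ,\alpha/2-3^\circ]$, and let $g$ be its unit bisector. Let $H_\tau$ be the set of points within distance $20$ of $q+\tau g+K$, and put $Q'=\{z\in Q:|z|<r\}$.

Since $q\in H_0$, there is a largest $\tau\ge0$ for which $H_\tau$ meets $Q'$. Choose $w\in H_\tau\cap Q'$. By maximality, the interior of $H_\tau$ contains no point of $Q'$.

*The distance.* Write $w=q+y+e$ with $y\in K$ and $|e|\le20$. The angle between $q$ and any direction of $J$ is at most $178^\circ$, so
$$|w|\ge d\sin2^\circ-20\ge d/50.$$
If $|y|\sin3^\circ>d+20$, the direction of $w$ differs from that of $y$ by less than $3^\circ$. This would place $w$ in the empty sector. Hence $|w|\le(d+20)(1+1/\sin3^\circ)\le25d\le s/4$.

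*Openness.* Every agent of $Q$ within $r/2$ of $w$ belongs to $Q'$, and $w+\operatorname{int}K\subseteq\operatorname{int}H_\tau$. So $w$ is $(\alpha/2-5^\circ,r/2)$-open.

*Clearness.* Since $w$ is on the boundary of $H_\tau$, the point of $q+\tau g+K$ nearest to it is $w+20\nu$ for a unit vector $\nu$. By convexity, all directions of $J$ are within $90^\circ$ of $\nu$. As $J$ has length at least $35^\circ$, it contains an arc of length $1^\circ$ within $56^\circ$ of $\nu$. Let $u$ be a unit vector in this arc, and let $B$ be the open disk of radius $20$ around $w+20\nu$. The set $B+K$ lies in the interior of $H_\tau$, so it avoids $Q'$.

An agent $z\ne w$ of $Q$ whose body meets $[w,w+su]$ lies in $Q'$ and has the form
$$z=w+tu+e',\qquad e'\perp u,\quad |e'|\le1,\quad t\ge\sqrt3.$$
The vector $\sqrt3u+e'$ is within $86^\circ$ of $\nu$ and has length at most $2<40\cos86^\circ$. Thus $w+\sqrt3u+e'\in B$, and so $z\in B+K$, which is impossible.

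Finally, $|10u-20\nu|<18$, so $B$ contains the closed disk of radius $2$ around $w+10u$. Translating by $(s-10)u$ shows that $w+su$ is vacant in $Q$. ∎

If the formation occupied every scale around every agent, two applications of Lemma 3 would give the two logarithms. In general it may contain small isolated clusters that occupy few scales but shade other agents. The next lemma lets us remove such clusters while controlling their total shadow. Put $\Lambda=10^8$.

**Lemma 4.** *Let $F$ be a nonempty set of at most $m$ points, and let $A>0$. There are $\rho\in[A,A\Lambda^{2m}]$ and $F'\subseteq F$ such that:*

1. *Every point of $F$ is within $\rho$ of a point of $F'$.*
2. *No point of $F$ is at a distance in $(\rho,\Lambda\rho/4]$ from a point of $F'$.*
3. *For every point $x$, the sum of $\rho/|x-o|$ over all $o\in F'$, except one nearest to $x$, is at most $5/\Lambda$.*

*Proof.* Let $N(r)$ be the least size of a subset of $F$ that has all of $F$ within distance $r$. Choose an integer $i\ge0$ minimizing $N(A\Lambda^i)+i/2$. Comparison with $i=0$ gives $i\le2m$. Set $\rho=A\Lambda^i$ and let $F'$ attain $N(\rho)$. This gives part 1.

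For $j\ge1$, a closed disk of radius $\Lambda^j\rho/4$ contains at most $j$ points of $F'$. Otherwise we could keep one of them and discard $j$ others. This would give $N(\Lambda^j\rho)\le N(\rho)-j$, contradicting the choice of $i$.

The case $j=1$ shows that the points of $F'$ are more than $\Lambda\rho/2$ apart, which gives part 2. In general, the $(j+1)$-st nearest point of $F'$ to $x$ is farther than $\Lambda^j\rho/4$. The sum in part 3 is therefore at most $4/(\Lambda-1)$. ∎

**Theorem 5.** *If $n\ge4$ and $S_{max}>L$, every formation of $n$ agents has $\Omega(\Phi)$ exposed agents.*

*Proof.* By Lemma 2 we may assume that $\ell$ exceeds a large absolute constant. Let $m=\lfloor\log\ell/(20\log\Lambda)\rfloor$, so that $\Lambda^{2m}\le\ell^{0.1}$. Call an exposed agent *crowded* if more than $m^2$ exposed agents lie within $10s$ of it, and *calm* otherwise. A disk of radius $5s$ contains at most $m^2$ calm agents.

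**Step 1: clustering the calm agents.** Join two calm agents when their distance is at most $\ell^{0.2}$, and call the connected components *groups*. A connected set of $m^2+1$ calm agents would fit in a disk of radius $5s$. So each group has at most $m^2$ members and diameter at most $\ell^{0.3}$. A group and its members are *light* if the group has at most $m$ members, and *heavy* otherwise.

Choose one representative of each heavy group. Join two representatives when their distance is at most $\ell^{0.5}$, and call the components *districts*. A connected set of $m+1$ representatives would put more than $m^2$ calm agents in a disk of radius $5s$. So each district has at most $m$ points.

Apply Lemma 4 to each light group with $A=8$, and to each district with $A=\ell^{0.3}$. Call the selected points *small centers* and *large centers*, respectively. Each center $o$ comes with a scale $\rho_o\ge8$. The scale is at most $8\ell^{0.1}$ for a small center and at most $\ell^{0.4}$ for a large one. The *moat* of $o$ is the set of points whose distance from $o$ lies in $(2\rho_o,\Lambda\rho_o/5]$. We have three properties.

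- **(P1)** Each light agent is within $2\rho_o$ of a small center $o$. The moat of a small center contains no calm agent.
- **(P2)** Each heavy agent is within $2\rho_o$ of a large center $o$. The moat of a large center contains no heavy agent.
- **(P3)** For every point $x$, the sum of $\rho_o/|x-o|$ over centers with $\Lambda\rho_o/300\le|x-o|\le2s$ is at most $700/\Lambda$.

Property (P1) follows from Lemma 4, because distinct groups are more than $\ell^{0.2}$ apart. Property (P2) follows in the same way, because distinct districts are more than $\ell^{0.5}$ apart and a heavy agent is within $\ell^{0.3}\le\rho_o$ of its representative.

For (P3), at most one light group comes within $\ell^{0.2}/2$ of $x$, and at most one district comes within $\ell^{0.5}/2$. By Lemma 4, each of these contributes at most $300/\Lambda+5/\Lambda$. There are at most $m^2$ other terms, each at most $16\ell^{-0.1}$, and their sum tends to zero as $\ell$ grows.

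**Step 2: removing isolated clusters.** For a set $S$ of centers, let $Q_S$ consist of the agents that are farther than $300\rho_o$ from every $o\in S$. Call $S$ *detached* if all agents of $Q_S$ are in fact farther than $\Lambda\rho_o/300$ from every $o\in S$. The empty set is detached. Fix an inclusion-maximal detached set $S$ and put $Q=Q_S$.

We claim that *every agent $w$ that is clear in $Q$ is exposed in $C$*. Restoring the removed agents spoils a direction $u$ only if $[w,w+su]$ comes within distance $2$ of one of them. The segment then meets the disk of radius $301\rho_o$ around some $o\in S$ with $|w-o|\le2s$. This disk subtends at most $1000\rho_o/|w-o|$ radians at $w$. By (P3), the spoiled directions have total measure at most $0.007$ radians. This is less than $1^\circ$, which proves the claim.

**Step 3: wide views force crowded agents.** We claim that *if $v$ is $(170^\circ,8s)$-open in $Q$, then some crowded agent lies within $s$ of $v$*. Suppose not. By Step 2, every agent within $s$ of $v$ that is clear in $Q$ is then calm.

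We first record a consequence of the maximality of $S$. Let $p\in Q$ be within $2\rho_o$ of a center $o$, and let $p$ be open in one of the two senses of Lemma 3. Then $o\notin S$, and $S\cup\{o\}$ is not detached. So some $q\in Q$ satisfies $300\rho_o<|q-o|\le\Lambda\rho_o/300$. It follows that
$$2000\le250\rho_o\le|q-p|\le\Lambda\rho_o/200\le s/100.$$
Lemma 3 now supplies an agent $w$ with $5\rho_o\le|w-p|\le\Lambda\rho_o/8$. This agent lies in the moat of $o$ and within $s/4$ of $p$.

Consider any agent $p$ within $s/4$ of $v$ that is $(80^\circ,4s)$-open in $Q$. It is clear, and hence calm. If it were light, the previous paragraph would give a clear agent in the moat of a small center, within $s/2$ of $v$. That agent would be calm, contradicting (P1). So every such $p$ is heavy.

In particular $v$ is heavy. Applying the same paragraph to $v$, with angle $170^\circ$, gives an $(80^\circ,4s)$-open agent within $s/4$ of $v$ and in the moat of a large center. That agent is heavy, contradicting (P2). This proves the claim.

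**Step 4: counting.** Let $Z$ be a maximal set of crowded agents at pairwise distances greater than $20s$. Then $|E(C)|\ge m^2|Z|$.

Start with the closed disks of radius $100s$ around the agents of $Z$. While two disks intersect, replace them by a disk that contains both and whose radius is the sum of theirs. We end with disjoint disks of total radius $100s|Z|$. The complement $U$ of their union is connected and unbounded. Its points are farther than $80s$ from every crowded agent.

Suppose that $Q$ meets $U$. By continuity, some $x\in U$ has distance exactly $50s$ from $Q$. An agent of $Q$ nearest to $x$ is $(170^\circ,8s)$-open, since $8<100\cos85^\circ$. Step 3 then gives a crowded agent within $51s$ of $x$, a contradiction.

Hence $Q$ lies in the disks. Every center is an exposed agent, so counting the agents of $Q$ and the removed agents separately gives
$$n\le(200s|Z|)^2+301^2\,\ell^{0.8}\,|E(C)|.$$
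If the second term is at least $n/2$, then $|E(C)|=\Omega\big((\sqrt n/\ell)\,\ell^{1.2}\big)$, because $\sqrt n\ge\ell$. Otherwise $|Z|\ge\max\{1,\sqrt n/(300s)\}\ge\sqrt n/(600\ell)$, and so $|E(C)|\ge m^2\sqrt n/(600\ell)$. In both cases $|E(C)|=\Omega(\Phi)$. ∎

## 6 A Stationary Strategy for the Contamination Game

Theorem 5 limits what any formation can achieve. In this section we construct a formation that attains this limit. We first build a polygon that shades its own edges, then fill it with agents, and finally bound its losses during the game.

### 6.1 Self-Shading Polygons

A *polygon* is the closed region bounded by a simple closed polygonal curve. The *depth* $\operatorname{dep}(z)$ of a point is its distance from the complement of the polygon. Depth is a $1$-Lipschitz function. An edge is *long* if its length is at least $4$. For $x$ on an edge $f$, let $d_f(x)$ be the distance from $x$ to the nearer endpoint of $f$.

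**Definition 4.** Let $0<c\le1$. A polygon is *$(\beta,c,h)$-shaded* if all edges have length at most $h$, and each long edge $f$ has a unit vector $e_f$ parallel to it such that every interior point $x$ of $f$ satisfies the following.

- **(S1)** The open disk of radius $c\,d_f(x)$ around $x$ meets the boundary only in $f$.
- **(S2)** Measure directions from $e_f$, with positive angles toward the outer side of $f$. Every ray from $x$ with direction outside $(-1^\circ,\beta)$ contains, within distance $h$ of $x$, a point of depth at least $c\,d_f(x)$.

By (S1), the inner half of the disk lies in the polygon. We therefore have:

> (I) A ray from $x$ with direction in $[-179^\circ,-1^\circ]$ reaches depth at least $\frac12c\,d_f(x)\sin1^\circ$ at distance $\frac12c\,d_f(x)$.

**Lemma 6.** *Divide each side of a regular $360$-gon $\Pi$ into segments of equal length $b$. On each segment erect an outward isosceles triangle, a tooth, with apex angle $2^\circ$. The resulting polygon is $(99^\circ,c_0,100b)$-shaded for an absolute constant $c_0>0$.*

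*Proof.* Each edge $f$ joins a point $z$ of $\Pi$ to an apex $a$, and has length less than $29b$. Let $e_f$ point toward $a$.

Each tooth lies in the perpendicular half-strip over its base, and these half-strips have disjoint interiors. A point $x\in f$ is at distance at least $d_f(x)\sin1^\circ$ from the boundary of its half-strip and from the other side of its tooth. This gives (S1). By (I), it remains to treat the directions in $[99^\circ,181^\circ]$.

Let $a'$ be the apex of the other tooth at $z$. The triangle $aza'$ is isosceles, with angle $2^\circ$ or $3^\circ$ at $z$. From any point of $f$, the direction of $a'$ is therefore at most $91.5^\circ$. Let $M$ be the union of the two teeth and the part of $\Pi$ within $b/2$ of $z$. Its diameter is less than $100b$. Up to similarity, there are only two possible pairs $(M,f)$.

Every ray from a point $x$ of the closed edge $f$, with direction in $[99^\circ,181^\circ]$, meets the interior of $M$:

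- If $x=z$ or the direction is $180^\circ$, the ray enters $\Pi$ through $z$.
- If $x\ne z$ and the direction is less than $180^\circ$, it crosses the interior of $[z,a']$ into the other tooth.
- If $x\ne z$ and the direction exceeds $180^\circ$, it enters its own tooth. This includes $x=a$, since the apex angle is $2^\circ$.

The largest depth in $M$ along such a ray is a positive, lower semicontinuous function on a compact set of rays. It is therefore at least an absolute constant times $b$. Since $d_f(x)<15b$, (S2) follows. ∎

The next lemma nearly halves the angle $\beta$ at the cost of one logarithm.

**Lemma 7.** *Let $\beta\in\{99^\circ,51^\circ\}$ and $h\ge4$. Every $(\beta,c,h)$-shaded polygon $P$ with $N$ edges is contained in a $((\beta+3^\circ)/2,\,10^{-4},\,h)$-shaded polygon $P'$ with $O(c^{-1}N\log h)$ edges. The polygon $P'$ lies within distance $h$ of $P$. If all edge directions of $P$ are whole numbers of degrees, so are those of $P'$.*

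*Proof.* Put $\delta=c/200$ and $\gamma=(\beta-1^\circ)/2$, so that $\gamma$ is $49^\circ$ or $25^\circ$. On every long edge $f$, mark the points with
$$d_f(x)=\tfrac12|f|(1+\delta)^{-i}\ge1,\qquad i=0,1,2,\dots$$
Call the segments between consecutive marks *bases*. There are $O(c^{-1}\log h)$ bases on $f$, and the two remaining end pieces are not long. A base has length at most $\delta\,d_f(x)$ for each of its points $x$.

On each base erect the outward triangle whose other two sides, traversed toward the apex, have directions $\gamma-1^\circ$ and $\gamma+1^\circ$. Let $P'$ be $P$ together with these teeth. By the sine rule, any point $y$ of a tooth and any point $x$ of its base satisfy
$$|y-x|\le29\delta\,d_f(x)\le\tfrac16c\,d_f(x).\tag{1}$$

*The teeth do not collide.* By (1) and (S1), a tooth meets $P$ only in its base. The teeth on $f$ lie in the half-strips of direction $\gamma$ over their bases, and meet one another only at marks.

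Now let $y'$ lie on another edge of $P$, or in a tooth on another edge. Let $x'$ be $y'$ in the first case, and a point of that tooth's base in the second. By (S1) and (1), both $|y-x|$ and $|y'-x'|$ are at most $|x-x'|/6$. Hence
$$|y-y'|\ge\tfrac23|x-x'|\ge\tfrac23c\,d_f(x).\tag{2}$$
So $P'$ is a polygon, and each of its long edges is a side of a tooth. The assertions about the number, lengths and directions of its edges, and about its distance from $P$, follow from the construction and (1).

*Property (S1).* Let $g$ be a side of a tooth on $f$, let $y\in g$, and let $x$ be in the base. The point $y$ is at distance at least $d_g(y)\sin1^\circ$ from the boundary of the half-strip and from the other side of the tooth. By (1) and (2), it is farther than $d_g(y)$ from all other edges of $P$ and their teeth. So (S1) holds with the constant $\sin1^\circ$.

*Property (S2).* Let $e_g$ point toward the apex, and consider a ray from $y$. Suppose that its direction, measured on $f$, is outside $(-1^\circ,\beta)$. Apply (S2) to the parallel ray from $x$ and translate by $y-x$. By (1), our ray reaches depth at least $\frac56c\,d_f(x)\ge d_g(y)$ within distance $h$.

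A direction $\theta$ measured on $f$ becomes $\theta-\gamma+1^\circ$ when measured on the side of direction $\gamma-1^\circ$. On the other side it becomes $\gamma+1^\circ-\theta$. In both cases the remaining interval $(-1^\circ,\beta)$ becomes $(-\gamma,\gamma+2^\circ)$. The part $(-\gamma,-1^\circ]$ is handled by (I), since $\frac12\sin^21^\circ>10^{-4}$. What is left is $(-1^\circ,\gamma+2^\circ)$, and $\gamma+2^\circ=(\beta+3^\circ)/2$. ∎

Two applications of Lemma 7 reduce $99^\circ$ to $51^\circ$ and then to $27^\circ$. This is small enough for the $30^\circ$ rule.

### 6.2 Placing the Agents

In this subsection $\ell$ exceeds a large absolute constant.

**The polygon.** Let $\Pi$ be a regular $360$-gon with a horizontal side and area $1.2\cdot2\sqrt3\,n$. Its inradius exceeds $\sqrt n$, and its side length $\sigma$ is about $0.02\sqrt n$. Divide each side into $\lceil10^5\sigma/\ell\rceil=O(\sqrt n/\ell)$ equal segments. Their length $b$ is $\Theta(\ell)$ and at most $\ell/10^5$.

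Apply Lemma 6 once and Lemma 7 twice. We obtain a $(27^\circ,c,h)$-shaded polygon $P$, with $c=10^{-4}$ and $h=100b\le L/1000$. It contains $\Pi$ and lies within $300b\le0.003\sqrt n$ of $\Pi$. Its edge directions are whole numbers of degrees, and its vertex set $V$ satisfies
$$|V|=O(\Phi).\tag{3}$$

**The agents.** Fix a triangular lattice with minimum distance $2$. It has one point per area $2\sqrt3$. We place two kinds of agents.

- *Row agents.* On each long edge $f$, take the points $x$ at even distance from a fixed endpoint that satisfy $d_f(x)\ge2/c$.
- *Lattice agents.* Take all lattice points of depth at least $2$.

By (S1), all these agents are at distance at least $2$ from each other. There are $O(|V|h)=o(n)$ row agents, so the total number of agents lies between $1.1n$ and $1.3n$.

To obtain exactly $n$ agents, fix a triangular sublattice of index $3$. At least $0.3n$ of its points have depth at least $20$, and we delete the surplus from among these. Call the resulting formation $C$.

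The lattice points outside the sublattice are the vertices of a tiling by regular hexagons of side $2$. We call them *honeycomb points*. Every honeycomb point of depth at least $2$ is an agent. Each hexagon has diameter $4$, and its boundary is covered by the unit disks around its vertices. This gives:

> (H) If a ray from $p$ passes through $z$ and $|z-p|>4$, then within distance $4$ after $z$ it meets the unit disk around a honeycomb point. This point differs from $p$ and is within distance $4$ of $z$.

**Definition 5.** An agent $p$ is *covered* by a set of agents $D$ if every segment of length $L$ starting at $p$ meets the body of an agent of $D\setminus\{p\}$.

Such an agent observes no vacant point and no other agent outside $D$, since any point of either kind in its sensing range is at distance at least $L$.

The next lemma shows that only agents near $V$ fail to be covered, and that removing them uncovers only a slightly larger neighborhood of $V$.

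**Lemma 8.** *There is an absolute constant $\kappa$ with the following property. For integers $t\ge0$, let*
$$X_t=\{p\in C:\ \operatorname{dist}(p,V)<\kappa t\ \text{ and }\ \operatorname{dep}(p)<20t\}.$$
*Then every agent of $C\setminus X_{t+1}$ is covered by $C\setminus X_t$.*

*Proof.* For each long edge $f$ there is a lattice vector $w$ with $w\cdot e_f>0$ whose component along the inward normal lies in $[0,\frac12]$. If $e_f$ is parallel to a lattice vector, this is immediate. Otherwise it follows from the density of the multiples of an irrational number modulo $1$. The edge directions belong to a fixed finite set, so we may take $|w|\le W$ for an absolute constant $W$.

Put $\eta=1/(4W)$ radians and $r_0=16/\sin\eta+W+20$. Choose $\kappa$ so that $c\kappa\ge20r_0$. Since $\ell$ is large, $L\ge\max\{r_0,h+4\}$.

Fix $p\in C\setminus X_{t+1}$ and a ray from $p$. We must show that, within distance $L$, the ray meets the body of another agent of $C\setminus X_t$.

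Suppose first that $\operatorname{dep}(p)\ge11$. All honeycomb points within distance $9$ of $p$ are agents. None is in $X_t$, since otherwise $p$ would be in $X_{t+1}$. Apply (H) with $|z-p|=5$.

Now suppose that $\operatorname{dep}(p)<11$. Then $\operatorname{dist}(p,V)\ge\kappa(t+1)$, so no agent within distance $\kappa$ of $p$ is in $X_t$. Let $x$ be a boundary point nearest to $p$, and let $f$ be its edge. Then $d_f(x)\ge\kappa(t+1)-11$, so $f$ is long and
$$c\,d_f(x)\ge10r_0(t+1).\tag{4}$$
By (S1) and (4), the depth of a point of $P$ within $r_0$ of $p$ equals its distance from the line of $f$. Also, the part of $f$ within $r_0$ of $p$ is covered by the bodies of row agents. Let $\theta$ be the direction of the ray, measured on $f$.

*Case 1: $\theta\notin(-1^\circ,27^\circ)$.* Apply (S2) at $x$ and translate by $p-x$. By (4), the ray contains a point $z$ of depth at least $20(t+1)$ within distance $h$. The honeycomb points within distance $4$ of $z$ are agents that are too deep to be in $X_t$. Since $|z-p|>4$, (H) applies.

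*Case 2: $\theta\in(-1^\circ,27^\circ)$ and $p$ is a row agent.* The next row agent $p+2e_f$ blocks the ray, by the $30^\circ$ rule.

*Case 3: $\theta\in(-1^\circ,27^\circ)$ and $p$ is a lattice agent.* There are three possibilities.

- If $\theta>\eta$, the ray crosses $f$ within distance $11/\sin\eta$, and there it meets the body of a row agent.
- If $\theta<-\eta$, the ray reaches a point $z$ of depth $16$ within distance $16/\sin\eta$, and (H) applies.
- If $|\theta|\le\eta$, consider the lattice point $p+w$. Its depth lies in $[2,12)$, so it is an agent. Its distance from the point of the ray at distance $w\cdot e_f$ from $p$ is at most $\frac12+W\eta<1$.

In Cases 2 and 3 the blocking agent is within $r_0$ of $p$, so it is not in $X_t$. ∎

### 6.3 Losses During the Game

**Theorem 9.** *For every $n\ge4$ and all radii with $S_{max}>L$, there is a formation $C$ of $n$ agents with the following properties.*

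1. *It has $O(\Phi)$ exposed agents.*
2. *Suppose that its agents start healthy and that each stands still until it is first converted. Then, for every $T\ge1$, at most $O(T^2\Phi)$ of them are converted during the first $T$ synchronous updates. This holds for any number of opponents and any movements of the opponents and the converted agents.*

*Proof.* Let $\ell$ be large, and take the formation of Section 6.2. By (3), $|X_t|\le|V|(\kappa t+1)^2=O(t^2\Phi)$ for $t\ge1$. Since $X_0$ is empty, Lemma 8 gives $E(C)\subseteq X_1$. This proves part 1.

For part 2, suppose that no agent of $C\setminus X_t$ is converted in the first $t$ updates. At the next update these agents are healthy and in their original positions. By Lemma 8, no agent of $C\setminus X_{t+1}$ observes a contaminated agent, so none of them is converted. By induction, all agents converted in the first $T$ updates lie in $X_T$.

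If $\ell$ is bounded by an absolute constant, then $\Phi=\Theta(\sqrt n)$. Take the $n$ lattice points nearest to the origin, and let $r=O(\sqrt n)$ be their largest norm. Put $X_0=\varnothing$ and $X_t=\{p\in C:|p|\ge r-2t\}$ for $t\ge1$. An agent outside $X_{t+1}$ has six touching neighbors outside $X_t$, and these cover it by the $30^\circ$ rule. Since $|X_t|=O(t\sqrt n)$, the same argument applies. ∎

In particular, a healthy player who starts in this formation, with a lead of more than twice the bound in part 2, keeps the majority through step $T$.

Theorems 5 and 9 together solve the Minimum Exposure Problem up to a constant factor.

**Corollary 1.** *For $n\ge4$ and $S_{max}>L$, the least number of exposed agents in a formation of $n$ agents is $\Theta(\log^2n)$ if $L\ge\sqrt n$, and $\Theta\big(\sqrt n\,(\log L)^2/L\big)$ if $L\le\sqrt n$.*

The first case can be stated without any reference to sensors.

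**Corollary 2.** *Among $n\ge4$ closed unit disks with disjoint interiors, call a center visible if some ray from it meets no other disk. The least possible number of visible centers is $\Theta(\log^2n)$.*

*Proof.* For the upper bound use the construction with $L=\sqrt n$. A covered center is not visible. For the lower bound apply Theorem 5 with $S_{min}$ greater than both $\sqrt n$ and the diameter of the union of the disks. Every exposed center is then visible. ∎

## 7 Conclusions and Future Work

We determined the order of the minimum exposure in the planar contamination game with robots that may touch. When the minimal observation radius is at least $\sqrt n$, the dense circle's $n$ exposed members can be reduced to $\Theta(\log^2n)$ and no further. The exponent $2$ counts the halvings needed to bring a right angle below the $30^\circ$ that a touching neighbor conceals on each side.

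Three questions remain. First, our lower bound counts exposed agents, and we have not shown that the loss bound $O(T^2\Phi)$ is tight. Second, a mandatory gap between robots would reduce the angle of $30^\circ$. The halving argument suggests that the exponent of the logarithm would then grow in integer steps with the gap. Third, most members of our formation observe nobody, and it is open whether robots that sense only locally can assemble it.

## References

Avrahami S and Agmon N (2019) The robotic swarm contamination problem.

Boshernitzan M and Solomon Y (2018) On visibility problems with an infinite discrete set of obstacles. arXiv:1805.11679.

Burdzy K and Kulczycki T (2012) Invisibility via reflecting coating. arXiv:1205.3735.

Dumitrescu A and Jiang M (2011) The forest hiding problem. *Discrete & Computational Geometry* 45.

Edelsbrunner H, Kirkpatrick DG and Seidel R (1983) On the shape of a set of points in the plane. *IEEE Transactions on Information Theory* 29.

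Falconer KJ (1986) Sets with prescribed projections and Nikodym sets. *Proceedings of the London Mathematical Society* 53.

Jovanović N, Korst J, Clout R, Pronk V and Tolhuizen L (2009) Candle in the woods: asymptotic bounds on minimum blocking sets. *Symposium on Computational Geometry*.

LeBlanc HJ, Zhang H, Koutsoukos X and Sundaram S (2013) Resilient asymptotic consensus in robust networks. *IEEE Journal on Selected Areas in Communications* 31.

Moshe L and Agmon N (2022) Too global to be local: swarm consensus in adversarial settings. arXiv:2209.08587.

Whitney H (1934) Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society* 36.
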